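# NEAR-EFFICIENT LOGIT ESTIMATION WITH HISTORICAL CONSIDERATION SETS BY DISCARDING ONE-OFF CHOICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the consideration set is latent, an attractive shortcut is to estimate an ordinary Logit over the alternatives that each individual has been seen to choose. This article asks how close an estimator of such simplicity can come to the best possible one. The setting is a Logit with common coefficients, independent errors, and consideration sets that are stable over time but otherwise unrestricted. With attributes fixed across instances, the shortcut is inconsistent at every fixed history length, unless all considered alternatives have equal utility. Under a rank condition, it becomes consistent once the observations whose chosen alternative occurs only once are discarded. The main result is that this estimator attains at least 8/9 of the semiparametric efficiency bound, whatever the attributes, the history length and the distribution of consideration sets. The constant 8/9 is sharp. When attributes vary, adding binary Logit terms for pairs of instances gives a consistent estimator with efficiency at least $(8/9)\kappa^{-6}$, provided that the odds between two considered alternatives change by at most a factor $\kappa$ across instances.

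## 1. INTRODUCTION

Smartcard and scanner data record many choices by the same person, but not the alternatives that the person considered. If the consideration set is stable, every alternative ever chosen belongs to it. How to exploit that fact involves a tradeoff between simplicity and statistical precision.

A first approach models the latent set (Manski, 1977), or restricts it enough to obtain point or partial identification (Aguiar and Kashaev, 2019; Barseghyan et al., 2021). These methods reach beyond the Logit, but need assumptions on the sets and specialized estimators.

A second approach removes the latent set by conditioning. Chamberlain's (1980) fixed-effects Logit conditions on how often each alternative was chosen, and is uninformative when attributes are fixed. Crawford et al. (2021) condition on more general sets of choice sequences. Their correction (Crawford et al., 2022) points out an inconsistency in the original construction and repairs it through a symmetry requirement. The likelihood conditional on the set of chosen alternatives, which serves as the benchmark below, belongs to this approach, and no novelty is claimed for it. It is not an ordinary Logit over alternatives. With varying attributes, its denominator includes the matrix permanent as a special case, so exact evaluation is #P-hard (Valiant, 1979).

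A third approach estimates a curtailed Logit, using the chosen alternatives as a practical consideration set. Guevara (2026) relates this practice to McFadden's (1978) sampling of alternatives. He argues for consistency when choice probabilities are homogeneous and both the sample and the history grow, and leaves the case of a fixed history open.

This article asks how much precision must be given up to keep the simplicity of the third approach. With fixed attributes, at most one ninth of the available information is lost. It suffices to use every instance in turn as the modeled choice, and to discard the choices that are not repeated elsewhere in the individual's record. With varying attributes, an extension satisfies a guarantee that depends only on how much the odds vary. The fixed-history question is answered in the negative along the way. No earlier efficiency guarantee of this kind appears to be available for latent consideration sets.

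Several ingredients have precedents. Restricting a Logit to choices that fall within a subset is classical (Hausman and McFadden, 1984), and the estimator is a pseudo-likelihood in the sense of Besag (1975). Omitting counts equal to one is the device of Plackett's (1953) highly efficient estimator for a single truncated Poisson distribution. The information bound parallels that of Hahn (1997) for fixed effects. Koehler et al. (2023) control the efficiency of score matching and pseudo-likelihood through functional inequalities, which is also the general strategy here. The contribution is the sharp constant, valid over all fixed-attribute designs, and its extension to varying attributes.

Section 2 states and proves the results. Section 3 gives exact calculations, which establish sharpness, and Section 4 concludes. Two auxiliary inequalities are proved in the Appendix.

## 2. ESTABLISHING NEAR-EFFICIENCY UNDER HISTORICAL CONSIDERATION SETS

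### 2.1 Problem Set-up and Notation

Each of $N$ individuals makes $T=R+1\ge2$ choices $y=(y_1,\dots,y_T)$ from a latent, nonempty subset $C$ of a finite universal set $\Omega$. The individual's index is omitted. Alternative $j$ has attribute vector $x_{jr}$ in instance $r$, and $x$ collects all attributes. Let $m_j$ be the number of times $j$ is chosen, and let $D=\{j:m_j>0\}$ be the practical consideration set. Asymptotics are for $N\to\infty$ with $R$ fixed. The assumptions are as follows.

*(A1) Logit Choices.* Individuals are i.i.d. and $E\|x\|^2<\infty$. Given $(x,C)$, the $T$ choices are independent, with

$$\Pr(y_r=j\mid x,C)=\frac{e^{\beta^{*\prime}x_{jr}}}{\sum_{i\in C}e^{\beta^{*\prime}x_{ir}}},\qquad j\in C. \tag{1}$$

*(A2) Stable Consideration.* The set $C$ is the same in all instances. The joint distribution of $(x,C)$ is unknown and otherwise unrestricted.

*(A3) Rank.* With $S=\sum_r x_{y_rr}$, the following matrix is nonsingular:

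$$\mathcal I=E\left[\operatorname{Var}(S\mid x,D)\right]. \tag{2}$$

Attributes are called *fixed* if $x_{jr}=x_j$ for all $r$. In that case, (A3) says that $R\ge2$ and that no nonzero linear combination of the attributes is almost surely constant over $C$.

The *repeat-choice estimator* $\hat\beta$ maximizes the sum over individuals of

$$\ell(\beta)=\sum_{r:\,m_{y_r}\ge2}\ln\frac{e^{\beta'x_{y_rr}}}{\sum_{j\in D}e^{\beta'x_{jr}}}+\frac2T\sum_{r<s}\ln\frac1{1+e^{-\beta'\Delta_{rs}}}, \tag{3}$$

where $\Delta_{rs}=x_{y_rr}+x_{y_ss}-x_{y_sr}-x_{y_rs}$.

The first sum is a curtailed Logit without the one-off choices. Alternatives chosen once remain in its denominators. The second sum compares the observed order of two choices with the exchanged order, as in Chamberlain's two-period Logit. With fixed attributes it is constant and can be ignored. For example, the record $(1,1,2,3,3)$ then contributes two choices of 1 and two choices of 3, all from $\{1,2,3\}$. In every case, Eq. (3) is a weighted Logit likelihood with $O(T^2)$ utility terms.

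Departures from homogeneity are measured by the smallest $\kappa\in[1,\infty]$ such that, almost surely,

$$\exp\{\beta^{*\prime}(x_{ir}-x_{jr}-x_{is}+x_{js})\}\le\kappa\quad\text{for all } i,j\in C \text{ and all } r,s. \tag{4}$$

Homogeneous choice probabilities, and in particular fixed attributes, give $\kappa=1$. Finally, write $g=\nabla\ell(\beta^*)$, $\mathcal H=-E\nabla^2\ell(\beta^*)$ and $\mathcal J=E[gg']$, and let $\preceq$ denote the positive semidefinite order.

***Proposition 1: Consistency with a Fixed History***

*(a) Under (A1)–(A3), $\hat\beta$ is consistent, and $\sqrt N(\hat\beta-\beta^*)$ is asymptotically normal with mean zero and variance $\Sigma=\mathcal H^{-1}\mathcal J\mathcal H^{-1}$.*

*(b) Assume (A1), (A2) and fixed attributes. Suppose that, with positive probability, $C$ contains two alternatives with different systematic utilities. Then the curtailed Logit for $y_T$ over $D$, with no observations discarded, is inconsistent for $\beta^*$ at every fixed $R\ge1$.*

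The main result follows.

***Proposition 2: Near-Efficiency under Historical Consideration Sets***

*Assume (A1)–(A3).*

*(a) The semiparametric efficiency bound for $\beta^*$ is $\mathcal I^{-1}$. Every regular estimator has asymptotic variance at least $\mathcal I^{-1}$, and maximum likelihood conditional on $(x,D)$ attains it.*

*(b) If choice probabilities are homogeneous, then*

$$\Sigma\preceq\tfrac98\,\mathcal I^{-1}. \tag{5}$$

*No smaller constant is valid for all $R$, $\Omega$ and distributions of $(x,C)$, even with a single fixed attribute.*

*(c) More generally, if $\kappa<\infty$, then*

$$\Sigma\preceq\tfrac98\,\kappa^6\,\mathcal I^{-1}. \tag{6}$$

Since $\sqrt{9/8}<1.061$, under homogeneity the asymptotic standard error of any coefficient exceeds the best attainable one by less than 6.1%. By the delta method, the same holds for ratios of coefficients with nonzero denominators.

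### 2.2 From Uniform Conditioning to Repeated Choices

Let $q_{jr}=e^{\beta^{*\prime}x_{jr}}/\sum_{i\in D}e^{\beta^{*\prime}x_{ir}}$. The denominators in Eq. (1) do not depend on $y$. Hence, given $(x,D)$, the sequence has distribution

$$\mu(y)=\frac1Z\prod_r q_{y_rr}\quad\text{on the sequences with }\{y_1,\dots,y_T\}=D, \tag{7}$$

where $Z$ is a normalizing constant. The latent set has disappeared. Expectations in this subsection are taken under $\mu$.

Let $\rho_r=1\{m_{y_r}\ge2\}$. This indicator equals one exactly when the other choices $y_{-r}$ already cover $D$, so it is a function of $y_{-r}$. If $\rho_r=1$, every value of $y_r$ in $D$ produces the same practical set. Uniform conditioning then holds exactly, and $y_r$ has conditional probabilities $q_{jr}$. If $\rho_r=0$, then $y_r$ must be the one missing alternative. The uncorrected curtailed Logit treats this forced outcome as a free choice.

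Next, let $y^{rs}$ be $y$ with entries $r$ and $s$ exchanged, and define

$$\pi_{rs}=\frac{\mu(y^{rs})}{\mu(y)+\mu(y^{rs})},\qquad z_{jr}=x_{jr}-\sum_{i\in D}q_{ir}x_{ir}.$$

Differentiating Eq. (3) gives $g=g_1+g_2$, where

$$g_1=\sum_r\rho_rz_{y_rr},\qquad g_2=\frac2T\sum_{r<s}\pi_{rs}\Delta_{rs}. \tag{8}$$

Each summand is a conditional residual of $S$:

$$\rho_rz_{y_rr}=S-E[S\mid y_{-r}],\qquad \pi_{rs}\Delta_{rs}=S-E[S\mid\{y,y^{rs}\}].$$

It follows that $Eg_1=0$ and $E[g_2\mid m]=0$. It also follows that the expected negative Hessians of the two sums in Eq. (3) are

$$H_1=E\sum_r\rho_rz_{y_rr}z_{y_rr}'=E[g_1S'],\qquad H_2=\frac2T\sum_{r<s}E[\pi_{rs}(1-\pi_{rs})\Delta_{rs}\Delta_{rs}']=E[g_2S']. \tag{9}$$

### 2.3 Proof of Proposition 1

For part (a), $\ell$ is concave. Its first and second derivatives are bounded by constant multiples of $\|x\|$ and $\|x\|^2$, uniformly in $\beta$, and $Eg=0$.

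The matrix $\mathcal H$ is nonsingular. Indeed, Eq. (11) below holds for each $(x,D)$ with the finite value of $\kappa$ belonging to that $(x,D)$. Hence $a'\mathcal Ha=0$ implies $a'\mathcal Ia=0$, and so $a=0$. Thus $\beta^*$ uniquely maximizes $E\ell$. Consistency and normality follow from the standard results for concave extremum estimators (Newey and McFadden, 1994, Theorems 2.7 and 3.1).

For part (b), drop the instance index from $q$ and $z$. The curtailed score at $\beta^*$ is $z_{y_T}$. The instances are exchangeable, and $\sum_rz_{y_r}=g_1+\sum_j1\{m_j=1\}z_j$. Therefore

$$\beta^{*\prime}E[z_{y_T}\mid x,D]=\frac1T\sum_{j\in D}q_j\,\frac{\mu(m_j=1)}{q_j}\,\beta^{*\prime}z_j. \tag{10}$$

For $|D|\ge2$, the ratio $\mu(m_j=1)/q_j$ is $T!/Z$ times the coefficient of $t^{T-1}$ in $\prod_{i\in D\setminus\{j\}}(e^{q_it}-1)$. This coefficient is positive, and it is strictly smaller when the omitted alternative has a larger $q_j$.

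Eq. (10) is thus $1/T$ times the covariance, under $q$, between utility and a strictly decreasing function of utility. It is zero if utility is constant on $D$ and negative otherwise, and the latter case has positive probability. The expected score at $\beta^*$ is therefore nonzero. By the uniform law of large numbers, some neighborhood of $\beta^*$ contains no maximizer with probability tending to one. ∎

### 2.4 Proof of Proposition 2: The Information Bound

The following form of the convolution theorem is used (van der Vaart, 1998, Theorem 25.20). Suppose that a parameter is differentiable along one-sided submodels whose scores form a convex cone, with an influence function in the closed linear span of that cone. Then the variance of that function is a lower bound for the asymptotic variance of regular estimators.

Let $P(y\mid x)$ be the true distribution, and let $P_A(y\mid x)$ be the distribution when $C=A$. Call $A$ *possible at $x$* if $P(D=A\mid x)>0$. In that case $P_A$ is absolutely continuous with respect to $P$, and by Eq. (7) the ratio $P_A/P$ depends only on $(x,D)$.

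Take bounded functions $a_A(x)\ge0$, each supported on a set where $A$ is possible and where $\|x\|$ and $P_A/P$ are bounded. For $t\ge0$, move the parameter to $\beta^*+tv$, and give $(x,C)$ a distribution proportional to

$$[\Pr(C=A\mid x)+ta_A(x)]\,dQ(x),$$

where $Q$ is the true distribution of $x$. For small $t$, the logarithmic derivative of the observed density is bounded by a multiple of $1+\|x\|$. The submodel is therefore differentiable in quadratic mean, by dominated convergence. Its score is

$$v'\dot\ell+\sum_A\left(a_AP_A/P-Ea_A\right),$$

where $\dot\ell$ is the ordinary score for $\beta$. These scores form a convex cone.

By Eq. (7), $\dot\ell$ equals $\tilde S=S-E[S\mid x,D]$ plus a centered function of $(x,D)$. The covariance of $\mathcal I^{-1}\tilde S$ with the score above is therefore $v$, so $\mathcal I^{-1}\tilde S$ is an influence function. It lies in the closed span if the scores with $v=0$ span all centered square-integrable functions of $(x,D)$.

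Suppose that such a function $f$ is orthogonal to all those scores. Then $E_{P_A}[f\mid x]=0$ for almost every $x$ and every possible $A$. Nonempty subsets of possible sets are possible. Under $P_A$, one has $D\subseteq A$, with $D=A$ having positive probability. Induction on $|A|$ gives $f(x,A)=0$, which proves the lower bound.

Finally, the logarithm of Eq. (7) is concave in $\beta$, with score $\tilde S$ and expected negative Hessian $\mathcal I$. As in Section 2.3, its maximizer has influence function $\mathcal I^{-1}\tilde S$ and attains the bound. ∎

### 2.5 Proof of Proposition 2: The Efficiency Guarantee

**Step 1. Reduction to one inequality.** Fix $(x,D)$ and a vector $a$. Replace $S,z,\Delta,g_1,g_2$ by their scalar products with $a$, leaving $\mu$ unchanged. After subtracting a constant, $S=\sum_rz_{y_rr}$. Put $I=\operatorname{Var}S$, $J=Eg^2$ and $H=H_1+H_2$, all under $\mu$. Only the restriction of Eq. (4) to this $x$ and to $i,j\in D$ will be used. The claim is

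$$2I+J\le3\kappa^3H. \tag{11}$$

Averaging over $(x,D)$ then gives $2\mathcal I+\mathcal J\preceq\Gamma\mathcal H$, with $\Gamma=3\kappa^3$. Completing the square, as in the Kantorovich inequality,

$$\Sigma\preceq\Gamma\mathcal H^{-1}-2\mathcal H^{-1}\mathcal I\mathcal H^{-1}=\frac{\Gamma^2}8\mathcal I^{-1}-2\Big(\mathcal H^{-1}-\frac\Gamma4\mathcal I^{-1}\Big)\mathcal I\Big(\mathcal H^{-1}-\frac\Gamma4\mathcal I^{-1}\Big)\preceq\frac{\Gamma^2}8\mathcal I^{-1}.$$

This yields Eqs. (5) and (6). Sharpness is shown in Section 3, so it remains to prove Eq. (11).

**Step 2. Counts and retained observations.** Let $q_j$ be the column $(q_{jr})_{r\le T}$. For a nonnegative integer vector $\gamma$ on $D$ with sum at most $T$, form the $T\times T$ matrix with $\gamma_j$ copies of each $q_j$, completed with columns of ones. Denote its permanent by $\operatorname{per}(\gamma)$. Write $e_j$ for a unit vector and $\gamma!=\prod_j\gamma_j!$. Then

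$$\mu(m)=\frac{\operatorname{per}(m)}{Z\,m!},\qquad \operatorname{per}(\gamma)=\sum_j\operatorname{per}(\gamma+e_j)\quad\text{if }\textstyle\sum_j\gamma_j<T,$$

where the second identity uses $\sum_jq_j=\mathbf 1$.

Given $m$, assign the copies of column $j$ at random to the instances in which $j$ was chosen. This produces a matching $\sigma$ of rows to columns, with probability proportional to the product of the matched entries. All cross-ratios of the matrix, $q_{ir}q_{js}/(q_{jr}q_{is})$, are at most $\kappa$.

A retained observation is described by its instance $r$, its choice $j$, and the counts $\alpha$ of the other choices. All entries of $\alpha$ are positive. Define a finite measure on these triples by

$$\langle f\rangle=E\sum_r\rho_r\,f(m-e_{y_r},\,r,\,y_r), \tag{12}$$

and write $\langle f\mid\cdot\rangle$ for conditional averages. If $|D|=T$, the measure is zero and all terms involving it vanish. The measure has two properties.

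* The mass of $(\alpha,r,j)$ has the form $\nu(\alpha,r)q_{jr}$. In particular, $\langle z\mid\alpha,r\rangle=0$.
* The mass of $(\alpha,j)$ is $\operatorname{per}(\alpha+e_j)/(Z\alpha!)$. Given $(\alpha,j)$, the instance $r$ is distributed as the row matched to a specified copy of column $j$ when $m=\alpha+e_j$.

Set $\chi=1\{\alpha_j=1\}$ and $\zeta=\langle z\mid\alpha,j\rangle$. Note that $\langle\zeta^2\rangle\le\langle z^2\rangle=H_1$.

Alexandrov's inequality for permanents will be needed (see van Lint, 1981). Let $B(u,v)$ be the permanent of a square matrix whose last two columns are $u,v$ and whose other columns are positive. For positive $u$ and real $v$,

$$B(u,v)^2\ge B(u,u)\,B(v,v). \tag{13}$$

**Step 3. The variance of $g_1$.** For $r\ne s$,

$$\rho_s=1\{y_s\text{ is also chosen outside instances }r,s\}+1\{y_r=y_s,\ m_{y_s}=2\}.$$

The first indicator, multiplied by $z_{y_ss}$, is a function of $y_{-r}$. It is therefore orthogonal to $\rho_rz_{y_rr}$. Consequently,

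$$Eg_1^2=H_1+2E\sum_j1\{m_j=2\}\,z_{j\tau}z_{j\tau'},$$

where $\tau,\tau'$ are the rows matched to the two copies of column $j$.

Given $m$, let $B$ have the remaining columns of the matrix, and take $u=q_j$ and $v=(q_{jr}z_{jr})_r$. The conditional mean of $z_{j\tau}z_{j\tau'}$ is $B(v,v)/B(u,u)$, while $\zeta=B(u,v)/B(u,u)$. Eq. (13) gives

$$Eg_1^2\le H_1+\langle\chi\zeta^2\rangle\le2H_1. \tag{14}$$

With fixed attributes, $\zeta=z$ and the first inequality is an equality.

**Step 4. Fixed attributes.** Proposition 3 in the Appendix states that, for any functions $\phi$ and $c$,

$$\operatorname{Var}\phi(m)\le\left\langle(1-\chi/2)\,\big(\phi(\alpha+e_j)-c(\alpha)\big)^2\right\rangle. \tag{15}$$

With fixed attributes, $g_2=0$. Taking $\phi(m)=\sum_jm_jz_j=S$ and $c(\alpha)=\sum_j\alpha_jz_j$ gives

$$I\le H-\tfrac12\langle\chi z^2\rangle,\qquad J=H+\langle\chi z^2\rangle.$$

Hence $2I+J\le3H$, which proves Eq. (11) in this case. Alternatives chosen exactly twice inflate the variance of the score, but the same alternatives also limit the information available to any estimator.

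The remaining steps treat varying attributes. From now on, let

$$\phi(m)=E[S\mid m],\qquad W=S-\phi(m),\qquad I_1=\operatorname{Var}\phi,\qquad I_2=EW^2,$$

so that $I=I_1+I_2$. Also put $\eta=2\sqrt\kappa$ and $\delta=\sqrt\kappa-1$.

**Step 5. The exchange score approximates $W$.** Let $\xi=g_2-W$, which has mean zero given $m$. Direct summation gives

$$\frac1T\sum_{r<s}\Delta_{rs}=S-\frac1T\sum_{r,j}m_jz_{jr}.$$

Thus $\xi$ differs from $\frac2T\sum_{r<s}(\pi_{rs}-\frac12)\Delta_{rs}$ by a function of $m$. Each term of this sum depends only on $\sigma(r)$ and $\sigma(s)$. The odds $\pi_{rs}/(1-\pi_{rs})$ lie in $[1/\kappa,\kappa]$, so

$$(\pi_{rs}-\tfrac12)^2\le\frac{(\kappa-1)^2}{4\kappa}\,\pi_{rs}(1-\pi_{rs}).$$

Proposition 4(c) in the Appendix, applied given $m$, and Eq. (9) yield

$$E\xi^2\le\frac{\eta(\kappa-1)^2}{2\kappa}H_2\le(\kappa-1)^2H_2. \tag{16}$$

Since $E[g_2W]=H_2$, one also has $E\xi^2=Eg_2^2-2H_2+I_2$. Therefore

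$$I_2\le\left[2+(\kappa-1)^2\right]H_2\le2\kappa^2H_2. \tag{17}$$

**Step 6. The increments of $\phi$ approximate $\zeta$.** Define

$$\psi(\alpha,r)=E[S-z_{jr}\mid m=\alpha+e_j,\ y_r=j].$$

By Eq. (7), this does not depend on $j$. Put $c=\langle\psi\mid\alpha\rangle$ and $h=\langle\psi-c\mid\alpha,j\rangle$.

The quantity $z+\psi$ is the mean of $S$ given $m$ and the row matched to a specified copy of column $j$. Averaging over that row gives

$$\phi(\alpha+e_j)-c(\alpha)=\zeta+h. \tag{18}$$

For the same reason, Proposition 4(b), applied to columns, shows that $\omega=z+\psi-\phi(\alpha+e_j)$ satisfies $\langle\omega^2\rangle\le\eta I_2$.

Given $\alpha$, the joint distribution of $(r,j)$ has cross-ratios at most $\kappa$. With $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, Proposition 4(a) gives

$$\langle h^2\rangle\le\theta^2\langle(\psi-c)^2\rangle=\theta^2\left[\langle h^2\rangle+\langle(\psi-c-h)^2\rangle\right].$$

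Now $\psi-c-h=\omega-(z-\zeta)$ and $\theta^2/(1-\theta^2)=\delta^2/(4\sqrt\kappa)$. By the triangle and Cauchy–Schwarz inequalities, followed by Eq. (17),

$$\langle h^2\rangle\le\frac{\delta^2}{4\sqrt\kappa}\left(\sqrt{\eta I_2}+\sqrt{H_1}\right)^2\le\frac{\delta^2(1+\eta)}{4\sqrt\kappa}(I_2+H_1)\le\frac32\delta^2\kappa^2H. \tag{19}$$

**Step 7. Combining the bounds.** Write $2I+J-3H=X_1+X_2$, where

$$X_1=2I_1+Eg_1^2+2E[g_1W]-3H_1,\qquad X_2=2I_2+Eg_2^2+2E[g_1\xi]-3H_2.$$

Since $\langle zc\rangle=0$, Eq. (18) gives $E[g_1W]=H_1-\langle\zeta(\zeta+h)\rangle$. Eqs. (14), (15) and (19) then imply

$$\begin{aligned}X_1&\le\left\langle(2-\chi)(\zeta+h)^2+\chi\zeta^2-2\zeta(\zeta+h)\right\rangle\\&=\left\langle2(1-\chi)\zeta h+(2-\chi)h^2\right\rangle\\&\le\left(\sqrt6\,\delta\kappa+3\delta^2\kappa^2\right)H\le3\kappa^2(\kappa-1)H,\end{aligned}$$

where the last step uses $\kappa-1=\delta^2+2\delta$.

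Using $H_2=E[g_2W]$, Eqs. (14), (16) and (17), and $2\sqrt{H_1H_2}\le H$,

$$X_2=E[\xi(\xi-W+2g_1)]\le(\kappa-1)\left(\kappa-1+\sqrt2\,\kappa+\sqrt2\right)H\le3(\kappa+1)(\kappa-1)H.$$

The two bounds add up to $3(\kappa^3-1)H$, which proves Eq. (11). ∎

## 3. EXACT NUMERICAL EXPERIMENT

This section evaluates the estimator in designs that need no simulation, and completes the proof of Proposition 2(b).

Let $R\ge2$ and $\beta^*=0$, with one fixed attribute. The consideration set has an even number $K$ of alternatives, half with $x_j=1$ and half with $x_j=-1$. A researcher who knew $C$ would have information $T$ per individual. Writing $\mathcal J_K=\mathcal H_K+\mathcal G_K$,

$$\begin{aligned}\mathcal H_K&=T\left[1-(1-1/K)^{R-1}\right],\\ \mathcal G_K&=\frac{TR}K(1-1/K)^{R-2}\,E\frac{d'}{d'+1},\\ \mathcal I_K&=\frac K{K-1}\left(T+\frac{TR}K-T^2E\frac1d\right).\end{aligned} \tag{20}$$

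Here $d=|D|$, and $d'$ is the number of distinct values in $R-1$ uniform draws from $K-1$ objects.

To verify Eq. (20), condition on which instances share a choice. The labels are then a sample without replacement, so each $z_{y_r}^2$ has mean $\frac K{K-1}\frac{d-1}d$.

* If the first $R$ choices have $d_R$ distinct values, the last choice is retained with probability $d_R/K$. Hence $\mathcal H_K=T\,E[d_R-1]/(K-1)$, which is the first line.
* Two given instances share an alternative chosen nowhere else with probability $K^{-1}(1-1/K)^{R-1}$, and then $d=d'+1$. Step 3 gives the second line.
* Finally, $\tilde S=\sum_{j\in D}(m_j-T/d)x_j$ has conditional second moment $\frac K{K-1}(\sum_jm_j^2-T^2/d)$. Since $E\sum_jm_j^2=T+TR/K$, the third line follows.

**Table 1. Information Relative to a Known Consideration Set, by K and R**

| $K$ | $R$ | Bound, $\mathcal I/T$ | Repeat-choice, $1/(T\Sigma)$ | Efficiency (%) |
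|---|---|---|---|---|
| 2 | 2 | 0.2500 | 0.2500 | 100 |
| 2 | 5 | 0.8125 | 0.8036 | 98.9 |
| 2 | 10 | 0.9893 | 0.9884 | 99.9 |
| 10 | 2 | 0.0500 | 0.0500 | 100 |
| 10 | 5 | 0.1945 | 0.1898 | 97.6 |
| 10 | 10 | 0.3994 | 0.3832 | 96.0 |

Table 1 separates two losses. With $K=10$ and $R=5$, ignorance of the consideration set costs about 81% of the information. The simple estimator loses only 2.4% of what remains.

The worst case is approached by mixing small and large consideration sets. Let $t_K=\mathcal G_K/\mathcal H_K$. By Eq. (20), $t_2\to0$ as $R\to\infty$, whereas $t_K\to1$ as $K\to\infty$ for each fixed $R$. Since $\mathcal H_K=E[g\tilde S]$, Cauchy–Schwarz gives $\mathcal I_K\ge\mathcal H_K/(1+t_K)$.

Mix individuals with sets of sizes 2 and $K$, in proportions such that both groups contribute equally to $\mathcal H$. Then

$$\Sigma\,\mathcal I=\frac{\mathcal J\mathcal I}{\mathcal H^2}\ge\frac{2+t_2+t_K}4\left(\frac1{1+t_2}+\frac1{1+t_K}\right). \tag{21}$$

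Letting $K\to\infty$ and then $R\to\infty$, the right side tends to $\frac34\cdot\frac32=\frac98$. This proves sharpness. ∎

A last calculation shows that the bias in Proposition 1(b) need not be a common change of scale. Take two alternatives with utility difference $v$, and let $p=1/(1+e^{-v})$. Given that both occur in the record, the log-odds of the last choice are

$$v+\ln\frac{1-p^R}{1-(1-p)^R}.$$

Suppose that the two alternatives differ by one unit of the first attribute for some individuals, and by one unit of the second attribute for the rest. With $\beta^*=(1,2)$ and $R=5$, the uncorrected estimator converges to approximately $(0.77,1.24)$. The ratio of coefficients is then 0.62 instead of 0.5.

## 4. CONCLUSION

Under a Logit with stable consideration sets and the rank condition (A3), historical choices support consistent estimation with ordinary Logit software at a fixed history length. With homogeneous probabilities, no regular estimator can reduce the asymptotic variance by more than one ninth. Three implications follow.

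Regarding implementation, every instance should be used, one-off choices should be discarded as observations but kept as alternatives, and standard errors should be clustered by individual. Under homogeneity, Eq. (11) also gives $\mathcal I\preceq(3\mathcal H-\mathcal J)/2$. The two matrices already computed for the sandwich variance therefore bound the possible gain from a more elaborate estimator in the application at hand.

Regarding homogeneity, it plays no role in consistency and matters only for the strength of the efficiency guarantee. For a given $\kappa$, that guarantee does not deteriorate with more alternatives, more attributes or longer histories. The exponent 6 is not claimed to be optimal, and Eq. (6) says nothing when the variation in odds is unbounded.

Regarding scope, efficiency is measured in the model that leaves the distribution of consideration sets unrestricted. A correctly specified model of consideration may provide more information. Habit, random coefficients and changing consideration sets invalidate Eq. (7) and are not covered.

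## Appendix

### Proposition 3: A Variance Inequality for the Choice Counts

*Under Eq. (7), Eq. (15) holds for all functions $\phi(m)$ and $c(\alpha)$.*

This is a discrete analogue of the inequality of Brascamp and Lieb (1976). The proof follows the Bochner-identity method of Boudou et al. (2006). Chen and Wang (2026) use a Bochner identity to obtain a related discrete Brascamp–Lieb inequality for ultra-log-concave distributions. A direct proof is given for the distribution needed here.

**1. Setup.** If $|D|=T$, then $m$ is constant and there is nothing to prove. Otherwise, let $b(k)=k\,1\{k\ge2\}$. For a function $f$ of the counts, define

$$u_j(\alpha)=f(\alpha+e_j)-\sum_i\frac{\operatorname{per}(\alpha+e_i)}{\operatorname{per}(\alpha)}f(\alpha+e_i),\qquad Lf(m)=\sum_jb(m_j)\,u_j(m-e_j),$$

omitting terms with $b=0$. Since $\langle u\mid\alpha\rangle=0$,

$$E[\phi\,Lf]=\left\langle\big(\phi(\alpha+e_j)-c(\alpha)\big)\,u_j(\alpha)\right\rangle. \tag{22}$$

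Taking $c$ to be the conditional average of $\phi$ shows that $L$ is symmetric and that $E[fLf]=\langle u^2\rangle$. Moves from $\alpha+e_i$ to $\alpha+e_j$ connect all positive count vectors with sum $T$, so the kernel of $L$ consists of the constants. One can therefore choose $f$ with $Lf=\phi-E\phi$.

**2. A lower bound for $E(Lf)^2$.** Because $b(k+1)-b(k)=1+1\{k=1\}$ for $k\ge1$,

$$Lf(\alpha+e_i)=(1+1\{\alpha_i=1\})\,u_i(\alpha)+\sum_jb(\alpha_j)\,u_j(\alpha-e_j+e_i).$$

Apply Eq. (22) with $Lf$ in place of $\phi$ and $c=0$, and substitute $\gamma=\alpha-e_j$. This gives

$$E(Lf)^2=\langle(1+\chi)u^2\rangle+\sum_\gamma\frac1{Z\gamma!}\sum_{i,j}\operatorname{per}(\gamma+e_i+e_j)\,u_i(\gamma+e_j)\,u_j(\gamma+e_i), \tag{23}$$

where $\gamma$ ranges over the positive integer vectors with sum $T-2$.

Fix $\gamma$, and give $(i,j)$ the symmetric distribution $\operatorname{per}(\gamma+e_i+e_j)/\operatorname{per}(\gamma)$. Let $F$ be $f(\gamma+e_i+e_j)$ minus its mean, and let $a_i=E[F\mid i]$. The inner sum in Eq. (23) is $\operatorname{per}(\gamma)$ times

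$$E[(F-a_j)(F-a_i)]=E(F-a_i-a_j)^2-E[a_ia_j].$$

Let $B$ have the $T-2$ columns specified by $\gamma$, and put $v=\sum_ia_iq_i$. Then $B(\mathbf 1,v)=\operatorname{per}(\gamma)Ea_i=0$. By Eq. (13), $\operatorname{per}(\gamma)E[a_ia_j]=B(v,v)\le0$. Every inner sum is thus nonnegative, and

$$\langle(1+\chi)u^2\rangle\le E(Lf)^2=\operatorname{Var}\phi.$$

**3. Conclusion.** By Eq. (22) and Cauchy–Schwarz,

$$\operatorname{Var}\phi=\langle(\phi-c)u\rangle\le\left\langle\frac{(\phi-c)^2}{1+\chi}\right\rangle^{1/2}(\operatorname{Var}\phi)^{1/2}.$$

Since $1/(1+\chi)=1-\chi/2$, Eq. (15) follows. ∎

### Proposition 4: Weak Dependence under Bounded Cross-Ratios

*Let $w$ be a positive matrix with $w_{ra}w_{sb}\le\kappa\,w_{rb}w_{sa}$ for all rows $r,s$ and columns $a,b$. Put $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\eta=2\sqrt\kappa$.*

*(a) If $(r,a)$ has probability proportional to $w_{ra}$, then $\operatorname{Var}E[f(r)\mid a]\le\theta^2\operatorname{Var}f(r)$ for every $f$.*

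*Suppose further that $w$ is $T\times T$, and that the matching $\sigma$ has probability proportional to $\prod_rw_{r\sigma(r)}$.*

*(b) For every $F(\sigma)$, $\sum_r\operatorname{Var}E[F\mid\sigma(r)]\le\eta\operatorname{Var}F$. The same holds with rows and columns interchanged.*

*(c) If each $f_{rs}$ depends only on $(\sigma(r),\sigma(s))$, then $\operatorname{Var}\sum_{r<s}f_{rs}\le\eta T\sum_{r<s}Ef_{rs}^2$.*

Part (a) is a form of the contraction bound of Birkhoff (1957). Part (b) is a spectral independence bound (Anari et al., 2020), derived from a coupling in the spirit of Liu (2021).

**1. Proof of (a).** Suppose that the likelihood ratio of two distributions varies by at most a factor $\kappa$. The odds that they assign to any event then differ by at most that factor. Their total variation distance is therefore at most

$$\max_{0\le p\le1}\left[\frac{\kappa p}{1+(\kappa-1)p}-p\right]=\theta. \tag{24}$$

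This applies to any two conditional distributions of $r$ given $a$, and of $a$ given $r$. Each of the two conditional expectation operators thus multiplies the oscillation of a function (maximum minus minimum) by at most $\theta$. Their composition has eigenvalues at most $\theta^2$ on centered functions. The operators are adjoint, so (a) follows.

**2. A coupling.** Consider two square submatrices that have the same rows and differ in one column, or have the same columns and differ in one row. Their random matchings can be coupled so that, on average, at most $1/(1-\theta)$ pairs of the first are absent from the second.

The proof is by induction on the size, with size one being immediate. By symmetry, suppose that the submatrices differ in columns $a$ and $b$. The rows matched to these columns have distributions proportional to $w_{ra}Z_r$ and $w_{rb}Z_r$, where $Z_r$ is the same permanent in both. By Eq. (24), the two rows can be made equal with probability at least $1-\theta$.

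If they are equal, take the rest of the matchings to be identical. Otherwise, the remaining submatrices have the same columns and differ in one row, so the induction hypothesis applies. The expected number of absent pairs is at most $1+\theta/(1-\theta)=1/(1-\theta)$.

Consequently, the distributions of $\sigma$ given $\sigma(r)=a$ and given $\sigma(r)=b$ can be coupled so that the expected number of rows at which they differ is at most

$$1+\frac1{1-\theta}=\frac{3+\sqrt\kappa}2\le\eta.$$

**3. Proof of (b).** Let $M$ map a tuple $(f_r)$ of centered functions, with squared norm $\sum_rEf_r(\sigma(r))^2$, to $\sum_rf_r(\sigma(r))$. Its adjoint is $M^*F=(E[F\mid\sigma(r)]-EF)_r$.

By the coupling, each component of $M^*Mf$ has oscillation at most $\eta$ times the largest oscillation of the $f_r$. The largest oscillation is a norm on these tuples, so every eigenvalue of $M^*M$ is at most $\eta$. Hence $\|M^*\|^2\le\eta$, which is (b). Transposing $w$ gives the version for columns.

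**4. Proof of (c).** Given $\sigma(r)$, the rest of the matching has the same form. Applying (b) conditionally,

$$\sum_{s\ne r}\operatorname{Var}E[F\mid\sigma(r),\sigma(s)]\le(T-1)\operatorname{Var}E[F\mid\sigma(r)]+\eta\operatorname{Var}F.$$

Summing over $r$, using (b) again and dividing by two gives

$$\sum_{r<s}\operatorname{Var}E[F\mid\sigma(r),\sigma(s)]\le\eta T\operatorname{Var}F.$$

For $F=\sum_{r<s}f_{rs}$, Cauchy–Schwarz now yields

$$\operatorname{Var}F=\sum_{r<s}\operatorname{Cov}\big(f_{rs},E[F\mid\sigma(r),\sigma(s)]\big)\le\Big(\sum_{r<s}Ef_{rs}^2\Big)^{1/2}(\eta T\operatorname{Var}F)^{1/2},$$

which proves (c). ∎
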